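# Randomized Signatures as Johnson–Lindenstrauss Transforms

Claude

*Autonomous unpublished manuscript*

## Abstract

The randomized signature replaces the signature of a path by the state of a random recurrence that reuses the same matrices at every step. It is usually motivated as a Johnson–Lindenstrauss transform (JLT) of the signature. We settle whether the linear version really is one, for paths in $\mathbb R^d$ and signatures of depth $N$. With the standard real Gaussian or Rademacher weights, it is not a JLT until the width reaches about $d^{N/4}$, and this threshold is tight up to polynomial factors. With complex weights, width $O(N^2\varepsilon^{-2}\log(1/\delta))$ suffices for every $d$, and this is tight for Gaussian entries. We also show that, for large $d$, every random linear recurrence with mean-square distortion $\varepsilon$ needs width $\Omega(N^2/\varepsilon^2)$. Finally, complex weights approximate the untruncated signature kernel with a width that is quadratic in the length of the paths.

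## 1 Introduction

The signature of a path is its sequence of iterated integrals [13]. It is a standard feature map for sequential data and the basis of the signature kernel [12]. Its truncation at depth $N$ has more than $d^N$ coordinates, so it can rarely be formed explicitly. The *randomized signature* of Cuchiero et al. [6] drives a random dynamical system of small width $k$, called a reservoir, with the path and keeps the final state. It has been used to learn rough dynamics [5] and to generate time series [3]. Its linear version is also the basic model in the theory of selective state-space models [17].

The usual explanation of this method is the Johnson–Lindenstrauss lemma [11]. Cuchiero et al. [6] compress the signature dynamics with a random projection and show that the compressed coefficients are asymptotically Gaussian. This motivates reservoirs with independent entries, but it does not show that the map computed by such a reservoir is a JLT. Later work proves that inner products of states converge to the signature kernel as $k\to\infty$ [16], and gives finite-width estimates and diagram expansions for fixed words or paths [15, 17]; see also [4]. To our knowledge, it has remained open whether the reservoir is a JLT at any width polynomial in $N$.

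Much more is known when each tensor mode receives fresh randomness. Tensor train and tree sketches of this kind are JLTs with size polynomial in the order [2, 14, 19], and tensorized projections have been applied to signatures in [21]. The proofs condition on one core at a time. They do not apply to a reservoir, where all the cores are the same random tensor.

We make three contributions. First, we show that the usual explanation fails for real reservoirs: they need exponential width, and we determine the exponent. Second, we show that complex entries repair the construction, and we determine the width of the complex Gaussian reservoir up to a constant. Complex entries were known to reduce the variance of tensor sketches [23]. Here they separate polynomial from exponential width. Third, we prove a matching mean-square lower bound for all linear recurrences. It covers sparse and block-diagonal designs, as well as recurrences that stack a separate tensor train sketch for each level.

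## 2 Preliminaries

We write $[d]=\{1,\dots,d\}$. The Euclidean norm, and the operator norm of a matrix, are written $\|\cdot\|$. The $L^p$ norm of a random variable is $\|\cdot\|_{L^p}$. Complex inner products are conjugate-linear in the first argument. The letters $c,C$ denote positive absolute constants, and $\varepsilon,\delta\in(0,1)$.

### 2.1 Tensors and Signatures

Let $\mathcal T_N=\bigoplus_{n=0}^N(\mathbb R^d)^{\otimes n}$. It has an orthonormal basis $e_w$ indexed by the words $w=w_1\cdots w_n$ over $[d]$ with $n\le N$. We write $x_w$ for the coordinates of $x$ and $x^{(n)}$ for its component of order $n$.

The signature of a continuous path $X:[0,1]\to\mathbb R^d$ of length at most $L$ has coordinates
$$S(X)_w=\int_{t_1<\dots<t_n}dX^{w_1}_{t_1}\cdots dX^{w_n}_{t_n}.$$
It satisfies $S(X)^{(0)}=1$ and $\|S(X)^{(n)}\|\le L^n/n!$.

Given $k\times k$ matrices $A_1,\dots,A_d$, put $A_w=A_{w_n}\cdots A_{w_1}$. The equation $dZ_t=\sum_jA_jZ_t\,dX^j_t$ with $Z_0=z$ has final state $Z(X)=\sum_wS(X)_wA_wz$ [13].

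### 2.2 Random Projections

**Definition 1.** A *linear recurrence* of width $k$ consists of $k\times k$ matrices $A_1,\dots,A_d$, an initial state $z$, and a readout matrix $W$ with $k$ columns. It defines the linear map
$$\Phi x=\sum_wx_w\,WA_wz .$$
A *reservoir* has $W=I$, and the entries of $\sqrt k\,z$ and of all the $\sqrt k\,A_j$ are i.i.d. It is *real* if these entries are standard Gaussian or Rademacher. It is *complex* if they are standard complex Gaussian or uniform on the unit circle.

For a reservoir, $Z(X)=\Phi S(X)$. Separating real and imaginary parts turns a complex reservoir of width $k$ into a real linear recurrence of width $2k$.

**Definition 2.** Let $\Delta(x)=\|\Phi x\|^2-\|x\|^2$. A random map $\Phi$ is an *$(\varepsilon,\delta)$-JLT* on $\mathcal T_N$ if $\mathbb P(|\Delta(x)|>\varepsilon\|x\|^2)\le\delta$ for every $x\in\mathcal T_N$. It has *mean-square distortion* $\varepsilon$ if $\|\Delta(x)\|_{L^2}\le\varepsilon\|x\|^2$ for every $x\in\mathcal T_N$.

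### 2.3 Diagrams

Expanding $\|\Phi x\|^{2p}$ gives products of $p$ inner products $\langle A_vz,A_wz\rangle$. We draw each inner product as a *line* made of two *strands*, a conjugated one for $A_vz$ and an unconjugated one for $A_wz$.

A strand of length $n$ has nodes $0,\dots,n$. Node $0$ stands for $z$ and has a row port. The other nodes stand for matrices and have a row port and a column port. A wire joins the row port of node $t-1$ to the column port of node $t$. One more wire joins the row ports of the last nodes of the two strands.

A *diagram* $\pi$ on $p$ lines is a choice of $2p$ strand lengths, each at most $N$, together with a perfect matching of the nodes. Vectors are paired with vectors and matrices with matrices. In the complex case, every pair must contain one conjugated and one unconjugated node.

Each pair adds an edge between its row ports and, for matrices, an edge between its column ports. The resulting graph is a union of cycles, and we set
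$$\chi(\pi)=\#\text{pairs}-\#\text{cycles}.$$
Let $x[\pi]$ be the sum of the products of the $2p$ coordinates of $x$, taken over all labelings of the strands by words in which paired matrices carry the same letter. A line is *trivial* if its strands have equal length and node $t$ of one is paired with node $t$ of the other for every $t$.

The next lemma also compares unit-modulus entries with Gaussian ones. Such comparisons go back to [1], and appear for fourth moments of tensor train projections in [20].

**Lemma 1.** *For a real or complex Gaussian reservoir,*
$$\mathbb E\|\Phi x\|^{2p}=\sum_\pi k^{-\chi(\pi)}x[\pi],\qquad \mathbb E\,\Delta(x)^p=\sum_{\pi\text{ with no trivial line}}k^{-\chi(\pi)}x[\pi].\tag{1}$$
*For unit-modulus entries, each left-hand side is at most the right-hand side with $x$ replaced by its entrywise absolute value.*

*Proof.* The first identity is Isserlis' theorem [9]: each pair contributes $1/k$, and each cycle contributes a free index in $[k]$.

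A trivial line has $\chi=0$, and summing over its word gives $\|x\|^2$. Hence $\mathbb E\|\Phi x\|^{2p}=\sum_j\binom pj\|x\|^{2(p-j)}a_j$, where $a_j$ is the sum over diagrams on $j$ lines with no trivial line. The numbers $\mathbb E\Delta(x)^j$ satisfy the same equations, so they equal $a_j$ by induction.

For unit-modulus entries, expand each strand into monomials $z_{i_0}\prod_t(A_{w_t})_{i_ti_{t-1}}$. The terms of $\|\Phi x\|^2$ whose two strands have the same word and the same indices sum to exactly $\|x\|^2$. Thus $\Delta(x)$ is the sum of the remaining terms.

A product of monomials has expectation $k^{-\#\text{nodes}/2}$ if some allowed matching pairs only equal variables, and expectation zero otherwise. In the expansion of $\Delta(x)^p$, such a matching has no trivial line. The right-hand sides of (1) count each product once for every such matching, so at least once. ∎

## 3 Random Projections Based on Linear Recurrences

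### 3.1 Real Reservoirs

For real entries, the square $A_wA_w$ has a small positive mean for every word $w$. These means add up coherently over exponentially many words.

**Theorem 2.** *Let $d,N\ge2$ and $D=d^{\lfloor N/2\rfloor/2}$. A real reservoir of width $k$ has the following properties.*

1. *If $k\le D/4$, there is a unit tensor $x\in\mathcal T_N$ with*
$$\mathbb P(\|\Phi x\|\ge2)\ \ge\ \max\{c,\ 1-C\log^9(2k)/k\}.$$
2. *If $k\ge CN^5D\,\varepsilon^{-2}\log(2/\delta)$, then $\Phi$ is an $(\varepsilon,\delta)$-JLT on $\mathcal T_N$.*

*Proof.* Call a pair *internal* if both its nodes lie on one strand. Let $s(\pi)$ be the number of strands that have an internal pair. We use two lemmas.

**Lemma 3.** *Every diagram satisfies $\chi\ge s$. If no line is trivial, then $\chi\ge p/2$. If $p=2$ and some pair joins the two lines, then $\chi\ge s+1$.*

*Proof.* Extend $\chi$ to partial matchings by joining the two ports of each unmatched matrix node with an edge. The graph is then a union of paths and cycles. For the empty matching, each line is a path and $\chi=0$.

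Adding a pair increases the number of cycles by at most one. For vector nodes, this holds because only one edge is added. For matrix nodes, two edges are deleted and two are added. If the new edges close two different cycles, then after the deletion there is a path between the two row ports and another between the two column ports. With the deleted edges, these paths formed a cycle, which has been lost.

Thus $\chi$ never decreases as pairs are added, and any subset of the pairs gives a lower bound. Also, if the graph has no cycle, pairing nodes on different paths creates none.

Keep one internal pair on each strand that has one. Such a pair only reverses the direction in which the segment between its nodes is traversed. Each line remains a single path, so $\chi\ge s$. Adding a pair that joins two lines creates no cycle, which proves the third claim.

For the second claim, split the lines into groups connected by pairs. The quantity $\chi$ is additive over groups. In a group of $r\ge2$ lines, keep $r-1$ pairs that form a spanning tree. They create no cycle, so the group has $\chi\ge r-1\ge r/2$.

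A group consisting of one nontrivial line has either an internal pair, or two matrix pairs that occur in opposite orders on its two strands. In the first case $\chi\ge1$. In the second case, keeping only those two pairs leaves a single path through all eight of their ports, so $\chi\ge2$. ∎

**Lemma 4.** *Let $k_0=pN^3$. For fixed strand lengths at most $N$, we have $\sum_\pi k_0^{-\chi(\pi)}\le e^{5p}$.*

*Proof.* Consider a real Gaussian reservoir of width $k_0$ with a single matrix $G$. The sum is the expectation of a product of $p$ inner products $\langle G^mz,G^nz\rangle$. By Hölder's inequality and rotation invariance, it is at most
$$\mathbb E\|z\|^{2p}\cdot\max_{n\le N}\mathbb E\|G^ne_1\|^{2p}.$$
The first factor equals $\prod_{i<p}(1+2i/k_0)\le e^p$.

For the second factor, run the Arnoldi process. Put $q_1=e_1$. Using only $Gq_1,\dots,Gq_j$, choose a unit vector $q_{j+1}$ orthogonal to $q_1,\dots,q_j$ with $Gq_j\in\operatorname{span}(q_1,\dots,q_{j+1})$. By rotation invariance, $H=[Gq_1,\dots,Gq_N]$ has independent $\mathcal N(0,1/k_0)$ entries.

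Since $G^{n-1}e_1\in\operatorname{span}(q_1,\dots,q_n)$, we have $\|G^ne_1\|\le\|H\|^n\le e^{n(\|H\|-1)}$. The bound $\mathbb E\|H\|\le1+\sqrt{N/k_0}$ and Gaussian concentration [22] give
$$\mathbb E\|G^ne_1\|^{2p}\le\exp\!\big(2pN\sqrt{N/k_0}+2p^2N^2/k_0\big)\le e^{4p}.\qquad∎$$

We return to the theorem. Contracting an internal pair multiplies the norm of a tensor by at most $\sqrt d$, and a strand has at most $\lfloor N/2\rfloor$ internal pairs. The remaining contractions join different tensors. By Cauchy–Schwarz, contracting all shared indices of two tensors gives a tensor whose norm is at most the product of their norms. For strand lengths $n_1,\dots,n_{2p}$, it follows that
$$|x[\pi]|\le D^{s(\pi)}\prod_i\|x^{(n_i)}\|.\tag{2}$$

*Part 2.* Let $p=2\lceil\ln(1/\delta)\rceil$, so that $k\ge Dk_0$. If $\pi$ has no trivial line, Lemma 3 gives
$$D^sk^{-\chi}\le(D/k)^\chi\le(Dk_0/k)^{p/2}k_0^{-\chi}.$$
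We combine this with Lemmas 1 and 4, inequality (2), and $(\sum_n\|x^{(n)}\|)^2\le(N+1)\|x\|^2$. The result is
$$\|\Delta(x)\|_{L^p}\le e^5(N+1)\sqrt{pN^3D/k}\;\|x\|^2 .$$
Markov's inequality proves part 2.

*Part 1.* Let $n$ be the least integer with $D_n:=d^{n/2}\ge4k$. Then $2n\le N$ and $n=O(\log 2k)$. Define
$$x=\frac1{D_n}\sum_{w\in[d]^n}e_{ww},\qquad f=\langle z,\Phi x\rangle ,$$
so that $\|x\|=1$.

Every monomial of $\langle z,A_wA_wz\rangle$ has nonnegative expectation. The $k^n$ monomials whose indices satisfy $i_t=i_{t+n}$ for $0\le t\le n$ are perfect squares, each with expectation at least $k^{-n-1}$. Hence $\mathbb Ef\ge D_n/k\ge4$.

For Gaussian entries, $\operatorname{Var}f$ is the sum of $k^{-\chi}x[\pi]$ over diagrams with two lines, each with strand lengths $2n$ and $0$, in which some pair joins the lines. For Rademacher entries, this sum is an upper bound. Indeed, two monomials then have nonzero covariance only if their product is a perfect square and neither factor is. In that case a matching of equal variables exists and must join the lines.

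Apply (2) and Lemmas 3 and 4 at depth $2n$, with $p=2$ and $k_0=16n^3$. If $k\ge k_0$, we obtain
$$\operatorname{Var}f\le e^{10}\max_{s\le2}D_n^s(k_0/k)^{s+1}\le e^{10}\,\frac{k_0^3}{k}\,(\mathbb Ef)^2 .$$
Chebyshev's inequality gives $\mathbb P(f<3)\le Cn^9/k$, and this bound is trivial when $k<k_0$. Also $\mathbb P(\|z\|>3/2)\le2/k$. Since $\|\Phi x\|\ge f/\|z\|$, we get $\mathbb P(\|\Phi x\|\ge2)\ge1-C\log^9(2k)/k$.

This is at least $1/2$ unless $k$, and hence $n$, is bounded by a constant. In that case, use $\mathbb E\|\Phi x\|^2\ge(\mathbb Ef)^2\ge16$. Hypercontractivity for polynomials of degree $2n+1$ [18] gives $\mathbb E\|\Phi x\|^4\le9^{2n+1}(\mathbb E\|\Phi x\|^2)^2$. The Paley–Zygmund inequality then gives $\mathbb P(\|\Phi x\|\ge2)\ge c$. ∎

A real reservoir therefore fails at depth about $4\log_dk$. The bad tensor has a statistical meaning. Truncated signatures span $\mathcal T_N$ [7] and $x^{(0)}=0$, so $x$ is a multiple of the difference between two expected truncated signatures. The map $\Phi$ thus distorts the signature distance between two distributions on paths.

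### 3.2 Complex Reservoirs

Complex diagrams have no internal pairs. They can be encoded by permutations, which lets us bound all moments with no dependence on $d$.

**Theorem 5.** *For every $d\ge1$, $N\ge0$ and $x\in\mathcal T_N$, a complex reservoir of width $k$ has the following properties.*

1. *For every integer $p\ge1$,* $\ \mathbb E\|\Phi x\|^{2p}\le\|x\|^{2p}\prod_{i<p(N+1)}(1+i/k)$.
2. *For every even $p$ with $k\ge p(N+1)^2$,* $\ \|\Delta(x)\|_{L^p}\le(N+1)\sqrt{ep/k}\,\|x\|^2$.

*In particular, $\Phi$ is an $(\varepsilon,\delta)$-JLT on $\mathcal T_N$ whenever*
$$k\ge15\,(N+1)^2\varepsilon^{-2}\lceil\ln(1/\delta)\rceil .$$

*Proof.* By Lemma 1, it suffices to bound the two sums in (1). Let $\mathbf w$ and $\mathbf v$ be the $p$-tuples of words on the unconjugated and conjugated strands. Each sum has the form
$$\sum_{\mathbf w,\mathbf v}\Gamma(\mathbf w,\mathbf v)\,(x^{\otimes p})_{\mathbf w}(x^{\otimes p})_{\mathbf v}.$$
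Here $\Gamma(\mathbf w,\mathbf v)$ sums $k^{-\chi}$ over the relevant letter-preserving matchings. The matrix $\Gamma$ is symmetric and nonnegative, so its operator norm is at most its largest row sum. We bound the row sums by counting permutations. A similar argument shows that permutation operators are nearly orthogonal [8].

Fix $\mathbf w$, and let $M\le p(N+1)$ be the number of its nodes. Place a *terminal* in the middle of the wire joining the two strands of each line. Call the $M$ row ports of the unconjugated nodes *outputs*. Call their $M-p$ column ports, together with the $p$ terminals, *sockets*. The unconjugated wires give a bijection from outputs to sockets, which we use to identify both sets with $[M]$.

Now take any $\mathbf v$ and any matching. Identify each conjugated node with its partner. The conjugated wires give a second bijection from outputs to sockets, that is, a permutation $\tau$ of $[M]$. It has three properties.

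* The cycles of the diagram alternate between the two bijections, so they correspond to the cycles of $\tau$. Hence $\chi=|\tau|$, where $|\tau|:=M-\#\text{cycles}(\tau)$.
* The permutation determines both $\mathbf v$ and the matching. To recover a conjugated strand, start at its terminal and follow the second bijection backwards, node by node, until a vector node is reached.
* A line is trivial exactly when $\tau$ fixes all its outputs. If no line is trivial, $\tau$ moves at least $p$ points, so $|\tau|\ge p/2$.

The standard identity $\sum_{\tau}t^{|\tau|}=\prod_{i<M}(1+it)$, taken at $t=1/k$, proves part 1.

For part 2, let $k_0=p(N+1)^2\le k$. Each row sum is at most
$$\sum_{|\tau|\ge p/2}k^{-|\tau|}\le\Big(\frac{k_0}k\Big)^{p/2}\sum_\tau k_0^{-|\tau|}\le\Big(\frac{k_0}k\Big)^{p/2}e^{M^2/(2k_0)}\le\Big(\frac{ek_0}k\Big)^{p/2}.$$

For the last claim, take $p=2\lceil\ln(1/\delta)\rceil$. Markov's inequality bounds the failure probability by $(ek_0/(k\varepsilon^2))^{p/2}\le e^{-p/2}\le\delta$, since $2e^2<15$. ∎

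The dependence on all three parameters is tight, even for $d=1$.

**Proposition 6.** *Let $\varepsilon\le1/40$ and $\delta\le e^{-12}$. If the complex Gaussian reservoir is an $(\varepsilon,\delta)$-JLT on $\mathcal T_N$, then $k\ge c\,(N+1)^2\varepsilon^{-2}\ln(1/\delta)$.*

*Proof.* Take $n\le N$ and an even $p\ge2$ with $k\ge2p(n+1)^2$. Put $\theta=(n+1)^2/k$ and $x=(n+1)^{-1/2}\sum_{m=0}^ne_1^{\otimes m}$.

All terms of (1) are nonnegative. Keep those in which the lines are grouped in twos and, in each group, $\tau$ is a single transposition between the two lines. Such a transposition cuts the two words and exchanges their initial pieces. All the words involved have length at most $n$ when the four pieces have length at most $\lfloor n/2\rfloor$. Each group therefore contributes at least $k^{-1}(n+1)^{-2}((n+1)/2)^4=\theta/16$, and
$$\mathbb E\Delta(x)^p\ge(p-1)!!\,(\theta/16)^{p/2}\ge\big(p\theta/(16e)\big)^{p/2}.$$
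Theorem 5 gives $\mathbb E\Delta(x)^{2p}\le(2ep\theta)^p$. The Paley–Zygmund inequality at level $2^{-p}$ now yields
$$\mathbb P\big(|\Delta(x)|>\sqrt{p\theta}/14\big)\ge\tfrac12(32e^2)^{-p}>e^{-6p}.$$

Let $p_*$ be the largest even integer that is at most $\ln(1/\delta)/6$. The JLT property forces $\varepsilon>\sqrt{p\theta}/14$ for every admissible pair $(n,p)$ with $p\le p_*$. In particular, $p\theta<1/8$. We rule out three ranges of $k$.

* If $k\le3$, then $\|z\|^2$ has density at most $1$, so the JLT property fails on the empty word.
* If $4\le k<2p_*$, then $n=0$ and $p=2\lfloor k/4\rfloor$ give $p\theta\ge1/4$.
* If $2p_*\le k<2p_*(N+1)^2$, then $p=p_*$ and $n+1=\lfloor\sqrt{k/(2p_*)}\rfloor$ give $p\theta\ge1/8$.

Hence $(N,p_*)$ is admissible, and $k>p_*(N+1)^2/(196\varepsilon^2)$. ∎

### 3.3 A Lower Bound for All Linear Recurrences

By Theorem 5 with $p=2$, width $O(N^2/\varepsilon^2)$ gives mean-square distortion $\varepsilon$. We now show that no other choice of weights does better when $d$ is large.

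**Theorem 7.** *Consider a random real linear recurrence of width $k$, with an arbitrary joint law of $(A_1,\dots,A_d,z,W)$. Suppose it has mean-square distortion $\varepsilon\le1/4$ on $\mathcal T_N$, where $d,N\ge2$. Let $b=\lceil\log_d(4N^2/\varepsilon^2)\rceil$. Then*
$$k\ge\frac{\lfloor N/(2b)\rfloor^2}{144\,\varepsilon^2}.$$
*In particular, $k=\Omega(N^2/\varepsilon^2)$ when $d\ge4N^2/\varepsilon^2$.*

*Proof.* The proof rests on the following lemma. It says that if a product through $k$ dimensions becomes much larger when its two factors share their randomness, then its norm must fluctuate.

**Lemma 8.** *Let $g,g'$ be independent standard complex Gaussian vectors. Let $\Psi$ be a matrix with $k$ columns and $\varphi$ a vector with $k$ entries. Suppose all their entries are holomorphic polynomials and $\varphi(0)=0$. Then $F(g)=\Psi(g)\varphi(g)$ satisfies*
$$\big(\mathbb E\|F\|^2\big)^2\le\sqrt{k\operatorname{Var}\|F\|^2}\;\cdot\;\mathbb E\|\Psi(g')\varphi(g)\|^2 .$$

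*Proof.* Choose an $L^2$-orthonormal basis $\varphi_1,\dots,\varphi_r$ of the span of the entries of $\varphi$, so $r\le k$. Absorb the change of basis into $\Psi$. Then $F=\sum_i\Psi_i\varphi_i$, and $\mathbb E\|\Psi(g')\varphi(g)\|^2=\sum_i\mathbb E\|\Psi_i\|^2$. In multi-index notation, write $\varphi_i=\sum_\alpha c_{i\alpha}g^\alpha$. We have $c_{i0}=0$ and $\sum_\alpha\alpha!\,c_{i\alpha}\bar c_{j\alpha}=\delta_{ij}$.

Itô's complex Hermite polynomials [10] are
$$H_{\alpha\beta}=(-1)^{|\alpha|+|\beta|}e^{\|g\|^2}\,\bar\partial^\alpha\partial^\beta e^{-\|g\|^2}.$$
They are orthogonal, with $\mathbb E|H_{\alpha\beta}|^2=\alpha!\beta!$, $\overline{H_{\alpha\beta}}=H_{\beta\alpha}$ and $H_{0\beta}=\bar g^\beta$. Integration by parts gives, for every polynomial $h$ in $g$ and $\bar g$,
$$\mathbb E[hH_{\alpha\beta}]=\mathbb E[\bar\partial^\alpha\partial^\beta h].\tag{3}$$

Define $Q=\sum_i\sum_{\alpha,\beta}c_{i\alpha}\bar c_{i\beta}H_{\alpha\beta}$. It is real and has mean zero, and
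$$\mathbb EQ^2=\sum_{i,j}\Big|\sum_\alpha\alpha!\,c_{i\alpha}\bar c_{j\alpha}\Big|^2=r.$$
Let $\mathcal D_i=\sum_\beta\bar c_{i\beta}\partial^\beta$. Since $F$ is holomorphic, (3) with $h=\|F\|^2$ gives
$$\sum_i\mathbb E\|\mathcal D_iF\|^2=\mathbb E\big[\|F\|^2Q\big]\le\sqrt{k\operatorname{Var}\|F\|^2}.$$
Taking $\alpha=0$ and $h=\langle\Psi_i,F\rangle$ in (3) gives
$$\mathbb E\|F\|^2=\sum_i\mathbb E\big[\bar\varphi_i\langle\Psi_i,F\rangle\big]=\sum_i\mathbb E\langle\Psi_i,\mathcal D_iF\rangle .$$
The Cauchy–Schwarz inequality completes the proof. ∎

We first treat $b=1$, that is, $d\ge4N^2/\varepsilon^2$. Extend $\Phi$ complex-linearly. As $\Phi$ is real, $\Delta(x+iy)=\Delta(x)+\Delta(y)$ for real $x,y$. The distortion bound therefore holds for complex tensors too.

Let $n=\lfloor N/2\rfloor$, $u=g/\sqrt d$ and $u'=g'/\sqrt d$, with $g,g'\in\mathbb C^d$ independent of the recurrence. Consider the tensors
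$$x=\sum_{i,j=1}^nu^{\otimes i}\otimes u^{\otimes j},\qquad \tilde x=\sum_{i,j=1}^nu^{\otimes i}\otimes u'^{\otimes j}.$$
Put $P(g)=\sum_{i=1}^n(\sum_lu_lA_l)^i$, $\Psi=WP$ and $\varphi=Pz$. Then $\Phi x=\Psi(g)\varphi(g)$ and $\Phi\tilde x=\Psi(g')\varphi(g)$.

We estimate the norms of these tensors. For every $m$, we have $\mathbb E\|u\|^{2m}=\prod_{i<m}(1+i/d)\ge1$. So for $m\le N$,
$$\mathbb E(\|u\|^{2m}-1)^2\le\mathbb E\|u\|^{4m}-1\le e^{2N^2/d}-1\le\varepsilon^2 .$$
Let $a_m$ count the pairs $(i,j)\in[n]^2$ with $i+j=m$, and let $\Lambda=\sum_ma_m^2=(2n^3+n)/3$. Since $\|x\|^2=\sum_ma_m^2\|u\|^{2m}$, we get $\big\|\|x\|^2-\Lambda\big\|_{L^2}\le\varepsilon\Lambda$ and $\mathbb E\|x\|^2\ge\Lambda$.

The $n^2$ terms of $\tilde x$ are orthogonal in expectation, because $u$ and $u'$ can be multiplied by independent phases. Hence $\mathbb E\|\tilde x\|^2\le(1+\varepsilon)^2n^2$.

Condition on the recurrence. Let $\mu$ and $\sigma$ be the conditional mean and standard deviation of $\|\Phi x\|^2$, and let $\nu$ be the conditional mean of $\|\Phi\tilde x\|^2$. Lemma 8 says that $\mu\le k^{1/4}\sqrt{\sigma\nu}$. Averaging over the recurrence and using Cauchy–Schwarz gives
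$$(\mathbb E\mu)^2\le\sqrt k\;\mathbb E\sigma\;\mathbb E\nu .$$
The distortion bound gives
$$\mathbb E\mu\ge(1-\varepsilon)\Lambda,\qquad\mathbb E\nu\le(1+\varepsilon)^3n^2,\qquad\mathbb E\sigma\le\big\|\|\Phi x\|^2-\Lambda\big\|_{L^2}\le\varepsilon(2+\varepsilon)\Lambda .$$
Since $\Lambda\ge2n^3/3$ and $\varepsilon\le1/4$, we conclude that
$$\sqrt k\ge\frac{2(1-\varepsilon)^2}{3(2+\varepsilon)(1+\varepsilon)^3}\cdot\frac n\varepsilon\ge\frac n{12\varepsilon}.$$

For general $b$, regard each word of length $b$ as one letter. This gives a recurrence of the same width over $d^b\ge4N^2/\varepsilon^2$ letters, with mean-square distortion $\varepsilon$ at depth $\lfloor N/b\rfloor$. If that depth is below $2$, the claim is trivial. Otherwise the case $b=1$ applies. ∎

### 3.4 The Untruncated Signature Kernel

The state $Z(X)$ involves all levels of the signature. For a complex reservoir, the length of the path takes the place of the depth.

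**Theorem 9.** *Let $X,X'$ be paths in $\mathbb R^d$ of length at most $L$. For a complex reservoir, even $p$ and $k\ge C(1+L)^2p$,*
$$\big\|\operatorname{Re}\langle Z(X),Z(X')\rangle-\langle S(X),S(X')\rangle\big\|_{L^p}\le C(1+L)\sqrt{p/k}\;\|S(X)\|\,\|S(X')\| .$$
*Consequently, for any $m$ such paths, width $O((1+L)^2\varepsilon^{-2}\log(2m/\delta))$ suffices to approximate every kernel value within $\varepsilon\|S(X)\|\|S(X')\|$, with probability at least $1-\delta$.*

*Proof.* Write $x=S(X)$ and $y=S(X')$, so $\|x\|,\|y\|\ge1$. Let $x_{\le n}$ denote truncation at depth $n$. Put $N_0=\lceil4eL\rceil+1$ and $N_1=\lfloor\sqrt{k/p}\rfloor-1$. Our assumption on $k$ ensures that $N_1\ge N_0$.

Define the bilinear form $B(u,v)=\operatorname{Re}\langle\Phi u,\Phi v\rangle-\langle u,v\rangle$. For $n\le N_1$ and $u,v\in\mathcal T_n$, Theorem 5 and polarization give
$$\|B(u,v)\|_{L^p}\le(n+1)\sqrt{ep/k}\,\|u\|\|v\|.$$
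We decompose
$$B(x_{\le N_1},y_{\le N_1})=B(x_{\le N_0},y_{\le N_0})+\sum_{N_0<n\le N_1}\Big(B(x^{(n)},y_{\le n})+B(x_{\le n-1},y^{(n)})\Big).$$
For $n>N_0$, both $\|x^{(n)}\|$ and $\|y^{(n)}\|$ are at most $(eL/n)^n\le4^{-n}$. The $L^p$ norm of this expression is therefore at most $C(1+L)\sqrt{p/k}\,\|x\|\|y\|$.

For $n>N_1$, we have $1+p(n+1)/k\le2n/(N_1+1)$. Part 1 of Theorem 5 then gives
$$\big\|\|\Phi x^{(n)}\|\big\|_{L^{2p}}\le\Big(\frac{2n}{N_1+1}\Big)^n\Big(\frac{eL}n\Big)^n\le2^{-n}.$$
Thus $\|x-x_{\le N_1}\|$ and the $L^{2p}$ norm of $\|\Phi(x-x_{\le N_1})\|$ are both at most $2^{-N_1}\le2\sqrt{p/k}$.

Part 1 also bounds the $L^{2p}$ norm of $\|\Phi x_{\le N_1}\|$ by $e^{1/4}\|x\|$. The same bounds hold for $y$. By Cauchy–Schwarz, the levels above $N_1$ contribute at most $C\sqrt{p/k}\,\|x\|\|y\|$, which proves the moment bound. The last claim follows from Markov's inequality and a union bound. ∎

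The proof uses only that $\|y\|\ge1$ and that its levels above $N_0$ decay. After increasing $L$ to $\max(L,N)$, we may therefore take $y$ to be any unit tensor $\ell\in\mathcal T_N$. So for $k\ge C(1+L+N)^2$, the linear readout $\operatorname{Re}\langle\Phi\ell,Z(X)\rangle$ of an untrained complex reservoir approximates $\langle\ell,S(X)\rangle$ with root-mean-square error $O((1+L+N)\|S(X)\|/\sqrt k)$.

## 4 Conclusion

We determined when the linear randomized signature is a Johnson–Lindenstrauss transform of the tensor algebra. A real reservoir of width $k$ preserves norms only up to depth about $4\log_dk$. A complex reservoir preserves them up to depth of order $\sqrt k$, in every input dimension. For large $d$, no linear recurrence does better in mean square.

Three questions remain open. The lower bound for arbitrary recurrences concerns mean-square distortion, and we proved the matching tail bound only for the complex Gaussian reservoir. Our lower bounds use general tensors, so a smaller width may suffice for signatures of individual paths. Finally, our results do not cover reservoirs with a nonlinear activation.
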